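# Wind field reconstruction below the station spacing: sharp exponents for ideal flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the surface wind can be recovered from frequent reports by $N$ fixed ground stations. The air is an unknown solution of the three-dimensional Euler equations in a periodic layer over flat ground with slip, bounded in the Hölder space $C^s$. The error is measured where the wind speed is at least a fixed positive constant. For every $s>0$ and sufficiently small measurement errors of polynomial size in $1/N$, the optimal worst-case pointwise error is $N^{-\theta+o(1)}$, where $\theta=s/(2-\min(s,1))$. An explicit local regression attains this exponent, also for randomly placed stations, without any information about the flow aloft. In contrast, every model that uses a single time has worst-case error at least $cN^{-s/2}$. So does every linear model, including space-time Kriging with a fixed covariance.

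## 1. Introduction

Weather stations are sparse in space, but they can report often. Kiessling, Ström and Tempone [1] compared adaptive random Fourier features with Kriging and other interpolation models on data from 171 Swedish stations. All models except nearest neighbours left between 36 and 41 percent of the variance unexplained. A penalty on the horizontal divergence had little effect, which the authors attributed to the wind being a slice of a three-dimensional flow. They suggested that the time dependence of the data, or the boundary condition at the ground, might lead to better models. We determine how much these can give in an ideal fluid.

Converting time into space goes back to Taylor's frozen turbulence hypothesis [2] and is established practice in meteorology [3, 4]. Sampling theory has a counterpart for band-limited fields and sensors with known motion [5]. Recent numerical work recovers small-scale wind structure that Kriging misses [6]. The classical error rate for interpolating a $C^s$ field from $N$ points in the plane is $N^{-s/2}$, see for example [7].

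Rigorous results that use the dynamics include determining nodes [8], nudging [9] and Bayesian consistency [10]. These concern viscous flow with sensors throughout the fluid. We know of no earlier optimal rate in the number of fixed stations for a flow that transports itself. Two things make the problem difficult. The velocity needed to convert time into space is itself the unknown. Moreover, the surface wind obeys no closed equation, since the pressure is set by the unobserved air above.

We show that, where the wind is not calm, time series lower the effective dimension of the problem from $2$ to $2-\min(s,1)$. The setting is Euler flow with a $C^s$ bound over flat periodic ground with slip, observed frequently and accurately. For $s\ge1$ the exponent doubles, so $N$ stations do the work of $N^{2-o(1)}$. At the Kolmogorov regularity $s=1/3$, the squared error falls from $N^{-1/3}$ to $N^{-2/5}$. No linear model achieves any of this gain, and no model achieves a better pointwise exponent. For $s<1$ the last statement assumes a positive measurement error, which may be any fixed negative power of $N$.

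The upper bound rests on the smoothness of particle paths, due to Chemin [11] and Serfati [12] for classical flows and to Isett [13] for Hölder flows. The lower bound for $s<1$ hides an unstable vortex column that becomes visibly disturbed only after passing its last station. Its construction uses Grenier's method [14]. See [15, 16] for related results on unstable manifolds and vortex columns.

Section 2 formulates the problem and Section 3 describes the models. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2. Problem formulation

Let $\mathbb T=\mathbb R/\mathbb Z$. The ground is $\Omega=\mathbb T^2$ and the air fills $D=\Omega\times[0,\frac12]$, with points $(x,z)$. The velocity $v\colon D\times[-1,0]\to\mathbb R^3$ satisfies
$$
\partial_tv+\nabla\cdot(v\otimes v)+\nabla p=0,\qquad \nabla\cdot v=0,\qquad v_3=0\ \text{ on }\partial D. \tag{1}
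$$
The first equation is tested against smooth divergence-free fields tangent to $\partial D$.

For $s>0$ put $m=\lceil s\rceil-1$. The $C^s$ norm is the sum of the supremum norms of the derivatives of order at most $m$ and the Hölder seminorm, with exponent $s-m$, of those of order $m$. Fix $M\ge3$, and let $\mathcal W^s$ be the set of continuous solutions of (1) with $\sup_t\|v(t)\|_{C^s}\le M$. The *surface wind* is
$$
u(x,t)=(v_1,v_2)(x,0,t).
$$
It need not be divergence free. We write $\mathcal W^s_+$ for the flows in $\mathcal W^s$ with $|u|\ge1$ everywhere. Positive constants $c,C$ depend only on $s$, $M$ and any auxiliary exponents.

### 2.1. Data

Stations $x_1,\dots,x_N\in\Omega$ are placed without knowledge of the flow. The data $\mathcal D$ are time series $u_n$ with
$$
|u_n(t)-u(x_n,t)|\le\delta,\qquad -1\le t\le0.
$$
The errors are otherwise arbitrary, so they include rounding. Our lower bounds allow the use of all times. Our upper bounds use only the *reports* $(n,t)$ with $t\in N^{-1}\mathbb Z$.

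### 2.2. Interpolation models

A *model* is a map $f$ from data to measurable fields $f_{\mathcal D}\colon\Omega\to\mathbb R^2$, meant to approximate the present wind $u(\cdot,0)$. It is a *snapshot model* if it depends only on the values $u_n(0)$. It is *linear* if $\mathcal D\mapsto f_{\mathcal D}$ is an affine map into $L^2$.

### 2.3. Quality of fit

For given stations and $\delta$, define
$$
\mathcal R(f)=\sup_{v\in\mathcal W^s}\ \sup_{\mathcal D}\ \sup_{x:\,|u(x,0)|\ge1}|f_{\mathcal D}(x)-u(x,0)|,
$$
$$
\mathcal Q(f)=\sup_{v\in\mathcal W^s_+}\ \sup_{\mathcal D}\int_\Omega|f_{\mathcal D}(x)-u(x,0)|^2\,dx .
$$
The second is a worst-case form of the unexplained variance in [1], and $\mathcal Q(f)\le\mathcal R(f)^2$. Let $\mathcal R_N(\delta)$ be the infimum of $\mathcal R(f)$ over all models and all positions of $N$ stations.

## 3. Models

### 3.1. Moving frame regression

The model follows the air that arrives at the target point backwards in time, and fits a polynomial to the reports made near it. The path is unknown, so path and fit are updated in turn.

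The hyperparameters are a radius $h$, a time window $r$ and a degree $k$. Let $\mathcal P$ be the space of $\mathbb R^2$-valued polynomials $P(y,t)$ of total degree at most $m$ in $y\in\mathbb R^2$ and degree at most $k$ in $t$. Differences of positions are reduced modulo $\mathbb Z^2$.

**Algorithm 1** (estimate of $u(x,0)$).

1. Set $\gamma_0(t)=x+t\,u_n(0)$, where $x_n$ is a station nearest to $x$.
2. For $j=0,\dots,J-1$, where $J=\lceil s\log_2(1/h)\rceil$:
   - Select the reports $(n,t)$ with $-r\le t\le0$ and $|x_n-\gamma_j(t)|\le h$.
   - Choose $P_j\in\mathcal P$ to minimise the maximum of $|P_j(x_n-\gamma_j(t),t)-u_n(t)|$ over these reports.
   - Set $\gamma_{j+1}(t)=x+\int_0^tP_j(0,\tau)\,d\tau$.
3. Return $f_{\mathcal D}(x)=\dot\gamma_J(0)$.

Ties are broken by a fixed measurable rule, and $P_j=0$ if no report is selected. For non-integer $s$ we use the following values, where $c_0$ is a sufficiently small constant and $\beta\in(0,\frac12)$ is fixed.

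| Case | Smoothness | $r$ | $k$ |
|---|---|---|---|
| A | $0<s<\frac12$ | $h^{1-s}$ | $0$ |
| B | $\frac12\le s<1$ | $c_0h^{1-s+\beta}$ | $\lceil(s+1)\log_2(1/h)\rceil$ |
| C | $s>1$ | $c_0$ | $\lceil(s+1)\log_2(1/h)\rceil$ |

For integer $s$ we run the algorithm with a slightly smaller $s$. We always take $h\ge1/N$, so one estimate requires $O(\log N)$ convex fits with $O(\log N)$ unknowns each.

### 3.2. Station networks

Put $\eta=1/(16(m+1)^2)$ and $\ell=r/(16(k+1)^2)$. A *fence network* uses $\lceil3/\ell\rceil$ equally spaced lines in each coordinate direction, with $\lceil1/(\eta h)\rceil$ equally spaced stations on each line. Any remaining stations are placed arbitrarily. A *random network* consists of $N$ independent uniform points.

### 3.3. Benchmarking models

With their hyperparameters fixed, all models in [1] are snapshot models. Kriging with a covariance fixed in advance is linear, whether it works in space or in space-time. So is least squares on a fixed space-time basis with quadratic penalties, such as Sobolev and divergence penalties.

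## 4. Results

Define
$$
\theta=\frac{s}{2-\min(s,1)}.
$$

**Theorem 1.** *Let $s>0$ and $\varepsilon>0$. There are $N_0$ and $\delta_0>0$ such that, for $N\ge N_0$ and $0\le\delta\le\delta_0$, Algorithm 1 with suitable hyperparameters satisfies*
$$
\mathcal R(f)\le C(\delta+b_N),
$$
*where $b_N$ is given below. For a random network the bound holds with probability at least $1-1/N$, for all flows at once.*

| Smoothness | Fence network | Random network |
|---|---|---|
| $0<s<\frac12$ | $N^{-s/(2-s)}$ | $(\log N/N)^{s/(2-s)}$ |
| $s>1$, not an integer | $(\log^2N/N)^s$ | $(\log^4N/N)^s$ |
| all other $s$ | $N^{-\theta+\varepsilon}$ | $N^{-\theta+\varepsilon}$ |

**Theorem 2.** *For any $N$ stations and any model $f$, the following holds.*

*(a) If $s>0$ and $0\le\delta\le1$, then $\mathcal Q(f)\ge\max(\delta^2,\,cN^{-2s})$.*

*(b) If $0<s<1$ and $0<\delta\le\frac12$, then*
$$
\mathcal R(f)\ge c\,\big(N\log^2(1/\delta)\big)^{-s/(2-s)}.
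$$

Together these determine the optimal exponent.

**Corollary.** *Fix $s>0$ and $A\ge\theta$. If $N^{-A}\le\delta\le N^{-\theta}$, then*
$$
\mathcal R_N(\delta)=N^{-\theta+o(1)}.
$$
*For $s\ge1$ this holds for all $0\le\delta\le N^{-s}$, and the optimal value of $\mathcal Q$ is $N^{-2s+o(1)}$.*

The gain requires time, nonlinearity and wind.

**Theorem 3.** *Let $s>0$. For any $N$ stations, and even with exact data, the following holds.*

*(a) Every snapshot model has $\mathcal Q(f)\ge cN^{-s}$.*

*(b) Every linear model has $\mathcal Q(f)\ge cN^{-s}$.*

*(c) If $\mathcal W^s_+$ is replaced by $\mathcal W^s$ in the definition of $\mathcal Q$, then every model has $\mathcal Q(f)\ge cN^{-s}$.*

Since $2\theta>s$, Algorithm 1 with $\delta\le N^{-\theta}$ beats all snapshot and linear models by a power of $N$, in both $\mathcal R$ and $\mathcal Q$.

## 5. Discussion

The exponent has a simple interpretation. An eddy of size $h$ has velocity $h^s$. It keeps its identity for a time $r\approx h^{1-s}$ if $s<1$, and $r\approx1$ if $s\ge1$. During that time the wind carries it over an area of about $hr$. It is observed if $Nhr\gtrsim1$, which gives $h^s\approx N^{-\theta}$.

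The flows used in Theorem 3 have divergence-free surface winds. A divergence penalty therefore cannot improve the snapshot exponent, even when the constraint is exactly true. The useful physical information is that the velocity changes slowly along particle paths, and that paths starting on the ground stay there.

The upper bound tolerates some departures from the ideal setting. Measuring at height $z_0$ adds at most $Cz_0^{\min(s,1)}$ to $\delta$. For $s<\frac12$, an unknown bounded force and a viscosity $\nu\le h^{1+s}$ with stress-free boundaries are also allowed (see the remark after Lemma 1). At $s=1/3$ this asks that $h$ exceed the Kolmogorov length $\nu^{3/4}$.

We do not treat terrain or no-slip boundary layers, and we make no claim about the hourly data in [1]. For $s<1$, it remains open whether $\theta$ is also optimal for exact data or in mean square.

## 6. Conclusion

For ideal flow over flat ground, with accurate and frequent reports and away from calm, we found the optimal pointwise exponent for reconstructing the surface wind at every Hölder regularity. It is strictly larger than what snapshot or linear models can reach. Local regression in a frame moving with the estimated wind attains it.

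## 7. Appendix

### 7.1. Regularity along particle paths

A *ground path* is a solution of $\dot X=u(X,t)$ on $[-1,0]$. By Peano's theorem at least one ends at each point. Since $v_3=0$ on the ground, it is also a particle path of $v$.

Extend $v$ to $\mathbb T^3$ with $v_1,v_2$ even and $v_3$ odd in $z$. We call fields with these parities *symmetric*. The extension is a weak Euler solution, because only the symmetric part of a test field contributes, and that part is tangent to $\partial D$. For $s<1$ the extension is bounded in $C^s$.

Let $v^h$ be its convolution at scale $h$ with a radial kernel of integral one whose Fourier transform is smooth and compactly supported. Then
$$
\partial_tv^h+v^h\cdot\nabla v^h+\nabla p^h=\nabla\cdot R,\qquad R=v^h\otimes v^h-(v\otimes v)^h. \tag{2}
$$
For $s<1$, the standard mollification bounds and the commutator estimate ([17], [13, Section 2]) give
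$$
\|v-v^h\|_\infty\le Ch^s,\qquad \|\nabla^jv^h\|_\infty\le Ch^{s-j},\qquad \|\nabla^jR\|_\infty\le Ch^{2s-j}\quad(j=1,2). \tag{3}
$$
The first lemma is essentially contained in [13].

**Lemma 1.** *If $s<\frac12$ and $v\in\mathcal W^s$, every ground path satisfies $|\dot X(t)-\dot X(0)|\le C|t|^{s/(1-s)}$.*

*Proof.* By [13, Lemma 2.1], the Littlewood–Paley piece of $\nabla p$ at frequency $2^j$ is bounded by $C2^{(1-2s)j}\sup_t\|v\|_{C^s}^2$. Summing over $2^j\le C/h$ gives $\|\nabla p^h\|_\infty\le Ch^{2s-1}$. By (2) and (3),
$$
\frac d{dt}v^h(X(t),0,t)=-\nabla p^h+\nabla\cdot R+(v-v^h)\cdot\nabla v^h=O(h^{2s-1}).
$$
Hence $|\dot X(t)-\dot X(0)|\le C(h^s+|t|h^{2s-1})$. Take $h=|t|^{1/(1-s)}$. ∎

**Remark.** A bounded force adds $O(\log(1/h))$ to this derivative, including its contribution to the pressure. Viscosity adds $O(\nu h^{s-2})$. If $\nu\le h^{1+s}$, we still get $|\dot X(t)-\dot X(0)|\le Ch^s$ for $|t|\le h^{1-s}$, with $C$ now depending on the bound for the force. This is the only use of the equations in case A of Theorem 1.

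The next lemma is also known. We give the argument by Cauchy invariants, following [18, 19], to record that the constants are uniform.

**Lemma 2.** *Let $\sigma>1$ be a non-integer, and let $v$ solve (1) on $[-T,0]$ with $\|v(t)\|_{C^\sigma}\le B$. Write its flow as $Y(a,t)=a+\xi(a,t)$, with $\xi(\cdot,0)=0$. Then $t\mapsto\xi(\cdot,t)$ agrees, where both are defined, with a holomorphic map from the disc $|t|<c/B$ to $C^\sigma(D;\mathbb C^3)$. On this disc,*
$$
\|\xi\|_{C^\sigma}\le1,\qquad \|\nabla\xi\|_\infty\le\tfrac12,\qquad \|\dot\xi\|_{C^\sigma}\le2B.
$$
*The constant $c$ depends only on $\sigma$.*

*Proof.* By rescaling time we may assume $B=1$. Standard flow estimates give $\|\dot\xi\|_{C^\sigma}\le C$ and $\|\xi\|_{C^\sigma}\le C|t|$ for $|t|\le\min(T,1)$.

The time derivative of $\sum_i\dot Y_i\nabla Y_i$ is a gradient, so the curl of this field is constant in time. Also $\det\nabla Y=1$. Thus $w=\dot\xi-v(0)$ satisfies
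$$
\nabla\cdot w=\operatorname{tr}\big[(I-\operatorname{adj}(I+\nabla\xi))\nabla\dot\xi\big]=:g,\qquad
\nabla\times w=-\sum_i\nabla\dot\xi_i\times\nabla\xi_i=:G.
$$
Moreover, $w_3=0$ on $\partial D$, and $w_1,w_2$ have mean zero by conservation of horizontal momentum. As the boundary is flat, integration by parts gives
$$
\int_D\nabla w:\nabla\varphi=\int_D\big(g\,\nabla\cdot\varphi+G\cdot\nabla\times\varphi\big)
$$
for all smooth $\varphi$ with $\varphi_3=0$ on $\partial D$.

For arbitrary $(g,G)$, this is a Dirichlet problem for $w_3$ and a conormal problem for each of $w_1,w_2$, all in divergence form. By the Schauder estimates, the solution operator is bounded from $C^{\sigma-1}$ to $C^\sigma$. Since $C^{\sigma-1}$ is an algebra, we obtain $\dot\xi=v(0)+\mathcal B(\xi)\dot\xi$. Here $\mathcal B$ is a continuous polynomial map from $C^\sigma$ to the bounded operators on $C^\sigma$, and $\mathcal B(0)=0$.

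On a small ball of the complexified space we have $\|\mathcal B(\xi)\|\le\frac12$. There $\dot\xi=(I-\mathcal B(\xi))^{-1}v(0)$ is a holomorphic differential equation whose right side is bounded by $2$. Picard's existence and uniqueness theorem completes the proof. ∎

**Proposition 1.** *Let $r,k$ be as in cases A–C, with $h$ small. For every $v\in\mathcal W^s$ and every ground path $X$, there is $P^*\in\mathcal P$ such that*
$$
|u(X(t)+y,t)-P^*(y,t)|\le Ch^s\qquad\text{for }|y|\le h,\ -r\le t\le0. \tag{4}
$$

*Proof.* If $s<1$, then $|u(X(t)+y,t)-\dot X(t)|\le Mh^s$, so it suffices to approximate $\dot X$.

*Case A.* By Lemma 1, the constant $P^*=\dot X(0)$ works.

*Case B.* We compare $v$ with a classical solution, as in the gluing step of [20]. By (3),
$$
\|v^h\|_{C^{1+\beta}}\le B:=Ch^{s-1-\beta},\qquad \|\nabla\cdot R\|_{C^\beta}\le CBh^s.
$$
Local well-posedness in Hölder spaces [20, 21] gives an Euler solution $\tilde v$ on $\mathbb T^3\times[-c/B,0]$ with $\tilde v(0)=v^h(0)$ and $\|\tilde v\|_{C^{1+\beta}}\le CB$. It is symmetric by uniqueness, so it solves (1). The difference $\zeta=v^h-\tilde v$ satisfies
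$$
(\partial_t+\tilde v\cdot\nabla)\zeta=\nabla\cdot R-\zeta\cdot\nabla v^h-\nabla p',\qquad
\Delta p'=\nabla\cdot\big(\nabla\cdot R-\zeta\cdot\nabla(v^h+\tilde v)\big).
$$
The operator $\nabla\Delta^{-1}\nabla\cdot$ is bounded on $C^\beta$. Hence the right side of the transport equation has $C^\beta$ norm at most $CB(\|\zeta\|_{C^\beta}+h^s)$. The Hölder estimate for transport equations and Grönwall's inequality give $\|\zeta\|_{C^\beta}\le Ch^s$. Thus $\|v-\tilde v\|_\infty\le Ch^s$ on $[-c/B,0]$.

Let $\tilde X$ be the ground path of $\tilde v$ with $\tilde X(0)=X(0)$. Then
$$
|\dot X-\dot{\tilde X}|\le Ch^s+CB|X-\tilde X|,
$$
and Grönwall's inequality gives $|\dot X-\dot{\tilde X}|\le Ch^s$ on the same interval. If $c_0$ is small, Lemma 2 extends $\dot{\tilde X}$ holomorphically to $|t|\le2r$, with bound $CB\le C/h$. Its Taylor polynomial of degree $k$ has error at most $Ch^{-1}2^{-k}\le Ch^s$ on $[-r,0]$.

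*Case C.* Differentiate $v(Y(a,t),t)=\dot\xi(a,t)$ in $a$ at $a=(X(0),0)$. For $|\alpha|\le m$, this expresses $\partial_x^\alpha u(X(t),t)$ as a polynomial in the entries of $(I+\nabla\xi)^{-1}$ and the derivatives of $\xi,\dot\xi$ of order at most $m$. By Lemma 2, these functions of $t$ are holomorphic and bounded by $C$ on $|t|\le2r$ if $c_0$ is small.

Expand $u(X(t)+y,t)$ to order $m$ in $y$, and replace each coefficient by its Taylor polynomial of degree $k$ in $t$. The error is at most $C(h^s+2^{-k})\le Ch^s$. ∎

### 7.2. Proof of Theorem 1

Call a path $\gamma\colon[-r,0]\to\mathbb R^2$ *admissible* if it is a polynomial of degree at most $k+1$ and $|\dot\gamma-V|\le\frac12$ for some constant vector $V$ with $1\le|V|\le M$. Call the network *dense* if, for every admissible $\gamma$ and every interval $I\subset[-r,0]$ of length $\ell$, some station is within $\eta h$ of $\gamma(I)$.

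**Lemma 3.** *Let $h,\ell$ be small and let $C_1$ be a sufficiently large constant.*

*(a) If $Nh\ell\ge C_1$, the fence network needs at most $N$ stations and is dense.*

*(b) If $Nh\ell\ge C_1(k+1)\log N$, the random network is dense with probability at least $1-1/N$.*

*Proof.* On $I$ the path advances at least $\ell/2$ in the direction of $V$.

(a) One coordinate changes by at least $\ell/3$, so the path meets a fence line. The fence has at most $C/(h\ell)$ stations.

(b) Parametrise each arc $\gamma|_I$ by $[0,1]$, and translate it by an integer vector so that it starts in $[0,1]^2$. In the supremum norm, these arcs lie in a ball of radius $C$ in a space of dimension $2k+4$. By volume comparison, they contain an $\eta h/2$-net with at most $(C/h)^{2k+4}$ elements.

The $\eta h/2$-neighbourhood of each arc embeds in $\Omega$. Slicing it perpendicular to $V$ shows that its area is at least $\eta h\ell/2$. Since $h\ge1/N$, the probability that some element of the net has no station in its neighbourhood is at most
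$$
(CN)^{2k+4}e^{-\eta Nh\ell/2}\le1/N .
$$
Outside this event the network is dense. ∎

**Lemma 4.** *Suppose that the network is dense, $Nh\ell\ge C_1$ and $\gamma$ is admissible. Then every $P\in\mathcal P$ satisfies*
$$
\|P\|:=\max_{|y|\le h,\ -r\le t\le0}|P(y,t)|\le2\max|P(x_n-\gamma(t),t)|,
$$
*where the last maximum is over reports with $-r\le t\le0$ and $|x_n-\gamma(t)|\le h$.*

*Proof.* Let $\|P\|$ be attained at $(y_0,t_0)$. Put $y_1=(1-2\eta)y_0$, and choose an interval $I\subset[-r,0]$ of length $\ell$ containing $t_0$. The path $\gamma+y_1$ is admissible, so $|x_n-\gamma(t')-y_1|\le\eta h$ for some $n$ and some $t'\in I$.

Round $t'$ towards zero to a report time $t$. For large $C_1$ we have $(M+1)/N\le\eta h$ and $1/N\le\ell$. Hence $y=x_n-\gamma(t)$ satisfies
$$
|y|\le h,\qquad |y-y_0|\le4\eta h,\qquad |t-t_0|\le2\ell.
$$
Markov's inequalities on a disc [22] and on an interval show that $P$ has Lipschitz constant at most $m^2\|P\|/h$ in $y$ and $2k^2\|P\|/r$ in $t$. Therefore
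$$
|P(y,t)|\ge\big(1-4\eta m^2-4k^2\ell/r\big)\|P\|\ge\tfrac12\|P\|.\qquad∎
$$

*Proof of Theorem 1.* Let $s$ be a non-integer. The conditions of Lemma 3 hold for large $N$ with the following radii.

- Case A: $h=CN^{-1/(2-s)}$ for the fence and $h=C(\log N/N)^{1/(2-s)}$ for the random network.
- Case B: $h=N^{-1/(2-s+2\beta)}$ for both.
- Case C: $h=C\log^2N/N$ for the fence and $h=C\log^4N/N$ for the random network.

In every case $h,\ell\to0$. It suffices to prove $\mathcal R(f)\le C(\delta+h^s)$ for a dense network. The last row of the table then follows by taking $\beta$ small and, for integer $s$, by lowering $s$ slightly, since $\theta$ is continuous in $s$.

Fix $x$ such that $V=u(x,0)$ has $|V|\ge1$, and let $X$ be a ground path ending at $x$. Put
$$
s_1=\min(s,1),\qquad E_j=\max_{[-r,0]}|\dot\gamma_j-\dot X|.
$$
Lemma 1, applied with smoothness $\min(s,\frac13)$, gives $|\dot X-V|\le\frac18$ on $[-r,0]$ when $N$ is large and $c_0$ is small. So $\gamma_j$ is admissible whenever $E_j\le\frac14$. By density some station is within $h+\ell$ of $x$. Thus, for small $\delta_0$,
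$$
E_0\le\delta+C(h+\ell)^{s_1}+\tfrac18\le\tfrac14.
$$

Suppose that $E_j\le\frac14$. Since $|\gamma_j-X|\le rE_j$, estimate (4) shows that every selected report satisfies
$$
|P^*(x_n-\gamma_j(t),t)-u_n(t)|\le d_j:=\delta+Ch^s+C(rE_j)^{s_1}.
$$
The minimiser $P_j$ satisfies the same bound. Lemma 4 then gives $\|P_j-P^*\|\le4d_j$. Using (4) at $y=0$, we obtain
$$
E_{j+1}\le C(\delta+h^s)+C(rE_j)^{s_1}.
$$

In case C the last term is at most $E_j/2$ if $c_0$ is small, since its constant comes only from the Lipschitz bound on $u$. In cases A and B, Young's inequality and $r\le h^{1-s}$ give
$$
C(rE_j)^s\le\tfrac12E_j+Cr^{s/(1-s)}\le\tfrac12E_j+Ch^s.
$$
In all cases, therefore, $E_{j+1}\le\frac12E_j+C(\delta+h^s)$. For small $\delta_0$ and large $N$ this keeps $E_{j+1}\le\frac14$. By induction,
$$
|f_{\mathcal D}(x)-u(x,0)|\le E_J\le2^{-J}+2C(\delta+h^s).
$$
Since $2^{-J}\le h^s$, the theorem follows. ∎

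### 7.3. Proofs of Theorem 2(a) and Theorem 3

If two flows admit the same data, every model errs on one of them by at least half the distance between their surface winds. All flows in this subsection are horizontal and independent of $z$. Apart from those for Theorem 3(c), each is a constant wind of speed $2$ plus a perturbation of $C^s$ norm at most $1$, and so lies in $\mathcal W^s_+$.

*Theorem 2(a).* The constant winds $(2\pm\delta)e_1$ admit the same data, so $\mathcal Q(f)\ge\delta^2$.

Next cut $\Omega$ into $2N$ equal open strips parallel to $e_1$. At least $N$ contain no station. Fix a nonzero $\varphi\in C_c^\infty((0,1))$, let $a=cN^{-s}$, and set
$$
u=\Big(2+a\sum_i\varphi(2N\,x\cdot e_2-i)\Big)e_1,
$$
summing over the empty strips. This is a steady solution with the same data as $2e_1$, at $L^2$ distance at least $ca$ from it. ∎

*Theorem 3(a) and (c).* Cut $\Omega$ into $q^2$ equal open squares, where $q=\lceil\sqrt{2N}\rceil$. At least half contain no station. Fix a nonzero smooth radial function $\psi$ supported in the disc of radius $\frac13$. With $a=cq^{-s}$, put
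$$
w(x)=a\sum_i(\nabla^\perp\psi)(q(x-y_i)),
$$
where the $y_i$ are the centres of the empty squares. Circular vortices with disjoint supports form a steady Euler solution, and $\|w\|_{L^2}\ge ca$.

The solutions $2e_1+w(x-2te_1)$ and $2e_1$ have the same data at time zero, which proves (a). The solutions $w$ and $0$ have the same data at all times, which proves (c). ∎

*Theorem 3(b).* We use a classical argument from the theory of widths [23]. Choose $4N$ distinct nonzero vectors $\omega\in\mathbb Z^2$, no two opposite, with $|\omega|\le C\sqrt N$. The fields
$$
\varphi_\omega(x)=\sqrt2\cos(2\pi\omega\cdot x)\,\omega^\perp/|\omega|
$$
are orthonormal. For $a=cN^{-s/2}$, the fields $2\omega^\perp/|\omega|\pm a\varphi_\omega$ are steady solutions in $\mathcal W^s_+$.

The linear part of $f$ maps data that are constant in time into a space $H$ of dimension at most $2N$. The squared norms of the projections of the $\varphi_\omega$ onto $H$ sum to at most $2N$. So some $\varphi_\omega$ has squared distance at least $\frac12$ from $H$. Half the difference of the errors for the two corresponding flows equals $a(g-\varphi_\omega)$ with $g\in H$. Hence $\mathcal Q(f)\ge a^2/2$. ∎

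### 7.4. Proof of Theorem 2(b)

Let $\mathbb P$ be the Leray projection. We use the standard energy estimate [21, Chapter 3]. Let $v^{\rm ap}$ be divergence free, with residual $F=\partial_tv^{\rm ap}+\mathbb P(v^{\rm ap}\cdot\nabla v^{\rm ap})$. Let $v$ be an Euler solution and put $\zeta=v-v^{\rm ap}$. For integers $j\ge3$,
$$
\frac d{dt}\|\zeta\|_{H^j}\le C(j)\big(\|v^{\rm ap}\|_{H^{j+1}}+\|\zeta\|_{H^j}\big)\|\zeta\|_{H^j}+\|F\|_{H^j}, \tag{5}
$$
and $v$ exists as long as its $H^j$ norm stays bounded. This holds on the product of $\mathbb R^2$ with a circle, and on the tori $(\mathbb R/q\mathbb Z)^2\times\mathbb T$ uniformly in $q\ge1$.

We first construct a disturbance that decays exponentially both in space and towards the past. The mechanism is Rayleigh's centrifugal instability [24].

**Proposition 2.** *There are $\lambda,c,C>0$ and a smooth, compactly supported, steady Euler solution $\bar v$ on $\mathbb R^2\times\mathbb T$ with the following property. For every $T>0$ there is a smooth Euler solution $v$ on $[-T,0]$ such that*
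$$
|\nabla^j(v-\bar v)(x,z,t)|\le Ce^{\lambda t-c|x|}\quad(0\le j\le4),\qquad \max_x|(v-\bar v)(x,0,0)|\ge c. \tag{6}
$$
*Both solutions are axisymmetric and symmetric in $z$.*

*Proof.* We work with vertical period $2\pi/\kappa$, where $\kappa$ is chosen in Step 2. A final dilation of space and time makes the period one.

In cylindrical coordinates $(\rho,\vartheta,z)$, let $\bar v=W(\rho)e_\vartheta$ with $0\ne W\in C_c^\infty((1,2))$. Put
$$
b_1=2W/\rho,\qquad b_2=W'+W/\rho,\qquad \Phi=b_1b_2=\rho^{-3}(\rho^2W^2)'.
$$
The function $\Phi$ is negative somewhere. Define $\Lambda>0$ by $\Lambda^2=\max(-\Phi)$.

Let $\mathcal X$ consist of the divergence-free, axisymmetric, symmetric fields that lie in every $H^j$. On $\mathcal X$, the linearised Euler operator is
$$
Lw=-\mathbb P(\bar v\cdot\nabla w+w\cdot\nabla\bar v)=\mathbb P(b_1w_\vartheta e_\rho)-b_2w_\rho e_\vartheta .
$$

*Step 1: $\mu-L$ is invertible on $\mathcal X$ for $\mu>\Lambda$.* Write $w^\circ=w-w_\vartheta e_\vartheta$. The equation $(\mu-L)w=g$ is equivalent to $w_\vartheta=(g_\vartheta-b_2w_\rho)/\mu$ together with
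$$
\mu^2w^\circ+\mathbb P(\Phi w_\rho e_\rho)=\mu g^\circ+\mathbb P(b_1g_\vartheta e_\rho).
$$
On divergence-free $L^2$ fields, the operator on the left is self-adjoint and at least $\mu^2-\Lambda^2$, so it is invertible. It commutes with rotations about the axis, with reflections in planes containing the axis, and with reflection in $z$. The solution $w^\circ$ therefore has the required symmetries and no swirl. The matrix $\Phi\,e_\rho\otimes e_\rho$ is smooth with compact support, so difference quotients give $w^\circ\in H^j$ for every $j$.

*Step 2: an eigenvalue $\lambda>\Lambda/2$.* Define
$$
\lambda^2=\sup_\Psi\frac{-\int_{\mathbb R^2}\Phi|\Psi|^2}{\int_{\mathbb R^2}\big(\kappa^{-2}|\nabla\Psi|^2+|\Psi|^2\big)}
$$
over nonzero fields $\Psi=\psi(\rho)e_\vartheta\in H^1(\mathbb R^2)$. The supremum tends to $\Lambda^2$ as $\kappa\to\infty$. Fix $\kappa$ with $2\lambda>\Lambda$.

Since $\Phi$ has compact support, Rellich's theorem gives a maximiser. It solves
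$$
\lambda^2(\kappa^2-\Delta)\Psi+\kappa^2\Phi\Psi=0
$$
and lies in every $H^j$. Put $w^\circ=\nabla\times(\Psi\sin\kappa z)$, whose radial component is $w_\rho=-\kappa\psi\cos\kappa z$. The equation for $\Psi$ says that $\lambda^2w^\circ+\Phi w_\rho e_\rho$ is curl free, so $\mathbb P$ annihilates it. Hence
$$
w_1=w^\circ-\lambda^{-1}b_2w_\rho e_\vartheta\in\mathcal X
$$
satisfies $Lw_1=\lambda w_1$. Its trace on $z=0$ is not zero.

*Step 3: an exact solution.* By Step 1 we can define $w_j\in\mathcal X$ for $j\ge2$ through
$$
(j\lambda-L)w_j=-\mathbb P\sum_{i=1}^{j-1}w_i\cdot\nabla w_{j-i}.
$$
Every $w_j$ is curl free for $\rho>2$. Indeed, $Lw$ is always curl free there, which settles $j=1$. If $w_1,\dots,w_{j-1}$ are curl free in that region, the sum there equals $\frac12\nabla\sum_iw_i\cdot w_{j-i}$, and the claim follows for $w_j$.

For $t\le0$, the field $v^{\rm ap}=\bar v+\sum_{j=1}^Ke^{j\lambda t}w_j$ has residual $\|F\|_{H^6}\le C_Ke^{(K+1)\lambda t}$. Fix $K\ge1$ with $K\lambda\ge C(6)(\|\bar v\|_{H^7}+2)$. Then fix $t_0<0$ such that, for $t\le t_0$,
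$$
\|v^{\rm ap}-\bar v\|_{H^7}\le1,\qquad C_K\lambda^{-1}e^{(K+1)\lambda t}<1.
$$
Let $v$ be the Euler solution that equals $v^{\rm ap}$ at time $t_0-T$. It has the same symmetries by uniqueness. By (5) and a continuity argument, it exists up to $t_0$ and satisfies $\|v-v^{\rm ap}\|_{H^6}\le C_K\lambda^{-1}e^{(K+1)\lambda t}$. Consequently,
$$
\|v-\bar v-e^{\lambda t}w_1\|_{H^6}\le Ce^{2\lambda t}\qquad(t_0-T\le t\le t_0). \tag{7}
$$
The constant is independent of $T$ and remains valid if $t_0$ is decreased. For sufficiently negative $t_0$, (7) gives $\max_x|(v-\bar v)(x,0,t_0)|\ge c$.

*Step 4: decay in space.* The initial vorticity is supported in $\rho\le2$, and its support moves with the flow. By (7) the radial velocity is $O(e^{\lambda t})$. After decreasing $t_0$, the support therefore stays in $\rho\le3$, whatever $T$ is.

For $\rho>3$, the vertical average of $v-\bar v$ is axisymmetric, curl free and divergence free. It is thus a constant linear combination of $e_\rho/\rho$, $e_\vartheta/\rho$ and $e_z$. Being in $L^2$, it vanishes there.

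Let $w$ be $v-\bar v$ minus its vertical average. Then $-\Delta w=\nabla\times\nabla\times w$ is supported in $\rho\le3$ and has $L^1$ norm $O(e^{\lambda t})$. On functions with zero vertical average, the Green's function of $-\Delta$ is a constant multiple of
$$
\sum_{j\ne0}K_0(|j|\kappa|x|)\,e^{ij\kappa z},
$$
where $K_0$ is the modified Bessel function. This kernel and its derivatives decay exponentially for $|x|\ge1$, which gives the first bound in (6) for $\rho\ge4$. For $\rho\le4$ the bound follows from (7) and $H^6\subset C^4$. Finally, shift $t_0$ to zero. ∎

*Proof of Theorem 2(b).* Put
$$
\Gamma=\log(1/\delta),\qquad q=\big\lceil C_2(N\Gamma^2)^{1/(2-s)}\big\rceil,\qquad a=c_1q^{-s},\qquad T=aq,
$$
where $c_1\le1$ is small and $C_2$ is then chosen large. Note that $T\le q^{1-s}$ and $q\ge C_2\Gamma\log2$. Let $\bar v,v$ be given by Proposition 2.

*Periodisation.* For $i\in\mathbb Z^2$ let $v^{(i)}=v(x+qi,z,t)$, and put $v^{\rm per}=\sum_iv^{(i)}$. Define $\bar v^{\rm per}$ in the same way. The latter is an exact steady solution on $(\mathbb R/q\mathbb Z)^2\times\mathbb T$, because its terms have disjoint supports.

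The distribution $\sum_i(\partial_tv^{(i)}+v^{(i)}\cdot\nabla v^{(i)})$ is curl free. It has mean zero, since $\int v=0$ by the symmetries and the nonlinear term is a divergence. It is therefore a periodic gradient, and the residual of $v^{\rm per}$ is
$$
F=\mathbb P\sum_{i\ne i'}v^{(i)}\cdot\nabla v^{(i')}.
$$
By (6), $\|F\|_{H^3}\le Ce^{-cq}$ and $\|v^{\rm per}\|_{H^4}\le C$.

Let $v'$ be the periodic Euler solution that equals $v^{\rm per}$ at time $-T$. It is symmetric. Since $T\le q^{1-s}$ and $q$ is large, (5) shows that it exists up to time zero and satisfies
$$
\|v'-v^{\rm per}\|_{C^1}\le C\|v'-v^{\rm per}\|_{H^3}\le Ce^{CT-cq}\le e^{-cq/2}\le\delta/2. \tag{8}
$$

*Two flows.* For $x_*\in\Omega$, consider
$$
2e_1+a\,v'\big(q(x-x_*-2te_1),\,qz,\,aqt\big),\qquad -1\le t\le0,
$$
and the same expression with $\bar v^{\rm per}$ in place of $v'$. By scaling and Galilean invariance, both are symmetric Euler solutions on $\mathbb T^3$, so both solve (1). Their deviations from $2e_1$ have $C^s$ norm at most $Caq^s\le1$ if $c_1$ is small. Hence both lie in $\mathcal W^s_+$.

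By (6) and (8), their surface winds at time zero differ by at least $ca$ at some point. At station $x_n$ and time $t$, they differ by at most
$$
C\exp\big(\lambda aqt-cq\operatorname{dist}(x_n,x_*+2te_1)\big)+\delta/2.
$$
This is at most $\delta$ unless both
$$
|t|\le C\Gamma q^{s-1}\qquad\text{and}\qquad\operatorname{dist}(x_n,x_*+2te_1)\le C\Gamma/q.
$$

For a given station, the points $x_*$ for which this can happen lie within $C\Gamma/q$ of a segment of length $C\Gamma q^{s-1}$. They cover an area of at most $C\Gamma^2q^{s-2}$. All $N$ stations together exclude an area of at most $CN\Gamma^2q^{s-2}$, which is less than $1$ if $C_2$ is large.

For any remaining $x_*$, the exact data of one flow are admissible data for the other. Therefore
$$
\mathcal R(f)\ge ca\ge c\,(N\Gamma^2)^{-s/(2-s)}.\qquad∎
$$

## References

[1] J. Kiessling, E. Ström and R. Tempone, "Wind field reconstruction with adaptive random Fourier features," arXiv:2102.02365, 2021.

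[2] G. I. Taylor, "The spectrum of turbulence," *Proc. R. Soc. Lond. A*, vol. 164, 1938.

[3] S. L. Barnes, "Mesoscale objective map analysis using weighted time-series observations," NOAA Tech. Memo. ERL NSSL-62, 1973.

[4] T. Gal-Chen, "Errors in fixed and moving frame of references: applications for conventional and Doppler radar analysis," *J. Atmos. Sci.*, vol. 39, 1982.

[5] J. Unnikrishnan and M. Vetterli, "Sampling and reconstruction of spatial fields using mobile sensors," arXiv:1211.0135, 2012.

[6] Y. Zheng, Y. Wang, G. Huang, S. Fu, H. Li and Y. Cai, "KiloDA: Reconstructing kilometer-scale near-surface wind states from sparse station observations," arXiv:2609.11230, 2026.

[7] E. Novak and H. Triebel, "Function spaces in Lipschitz domains and optimal rates of convergence for sampling," *Constr. Approx.*, vol. 23, 2006.

[8] C. Foias and R. Temam, "Determination of the solutions of the Navier–Stokes equations by a set of nodal values," *Math. Comp.*, vol. 43, 1984.

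[9] A. Azouani, E. Olson and E. S. Titi, "Continuous data assimilation using general interpolant observables," *J. Nonlinear Sci.*, vol. 24, 2014.

[10] R. Nickl and E. S. Titi, "On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier–Stokes equations," arXiv:2307.08136, 2023.

[11] J.-Y. Chemin, "Régularité de la trajectoire des particules d'un fluide parfait incompressible remplissant l'espace," *J. Math. Pures Appl.*, vol. 71, 1992.

[12] P. Serfati, "Structures holomorphes à faible régularité spatiale en mécanique des fluides," *J. Math. Pures Appl.*, vol. 74, 1995.

[13] P. Isett, "Regularity in time along the coarse scale flow for the incompressible Euler equations," arXiv:1307.0565, 2013.

[14] E. Grenier, "On the nonlinear instability of Euler and Prandtl equations," *Comm. Pure Appl. Math.*, vol. 53, 2000.

[15] Z. Lin and C. Zeng, "Unstable manifolds of Euler equations," arXiv:1112.4525, 2011.

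[16] D. Albritton and W. Ożański, "Linear and nonlinear instability of vortex columns," arXiv:2310.20674, 2023.

[17] P. Constantin, W. E and E. S. Titi, "Onsager's conjecture on the energy conservation for solutions of Euler's equation," *Comm. Math. Phys.*, vol. 165, 1994.

[18] V. Zheligovsky and U. Frisch, "Time-analyticity of Lagrangian particle trajectories in ideal fluid flow," *J. Fluid Mech.*, vol. 749, 2014.

[19] N. Besse and U. Frisch, "A constructive approach to regularity of Lagrangian trajectories for incompressible Euler flow in a bounded domain," *Comm. Math. Phys.*, vol. 351, 2017.

[20] T. Buckmaster, C. De Lellis, L. Székelyhidi Jr. and V. Vicol, "Onsager's conjecture for admissible weak solutions," *Comm. Pure Appl. Math.*, vol. 72, 2019.

[21] A. J. Majda and A. L. Bertozzi, *Vorticity and Incompressible Flow*. Cambridge University Press, 2002.

[22] O. D. Kellogg, "On bounded polynomials in several variables," *Math. Z.*, vol. 27, 1928.

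[23] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

[24] Lord Rayleigh, "On the dynamics of revolving fluids," *Proc. R. Soc. Lond. A*, vol. 93, 1917.
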